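# It Takes Two Penalties: Local Convergence of Leaky ReLU GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. proved that the relativistic GAN converges locally under either zero-centered gradient penalty, $R_1$ or $R_2$. Their proof needs a differentiable training vector field, which excludes the leaky ReLU networks that they train. We extend the theorem to piecewise smooth generators and piecewise linear discriminators of any depth, trained by backpropagation with a constant learning rate. With $R_1+R_2$, trajectories that start near an equilibrium have finite length and the generator converges to the data distribution, even when kinks touch the data. In this generality neither penalty can be dropped. In particular, $R_1$ alone is unstable on a model that meets every stated assumption of the earlier theorem. With both penalties, the same model has trajectories that converge at rate $\Theta(k^{-2})$, so a linear rate is false in general. We recover the linear rate, with either penalty, for smooth discriminators and for almost every choice of hidden weights in a fully connected leaky ReLU discriminator.

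## 1 Introduction

Local convergence of GAN training is usually proved by linearization. Nagarajan and Kolter [2] used this method for unregularized GANs. Mescheder et al. [3] showed that a zero-centered gradient penalty [4] on real or on fake samples extends the conclusion to data on low-dimensional manifolds. Later work allows other penalty measures [5] and any ratio of learning rates [6]. Huang et al. [1] carried the argument over to the relativistic pairing GAN (RpGAN) [7], and built their R3GAN model on the resulting theorem.

These arguments all examine the Jacobian of the training vector field. R3GAN and its successor [8] use leaky ReLU activations, for which that Jacobian need not exist. The update contains $\nabla_xD$, which jumps whenever a sample crosses a kink, so the field can be discontinuous arbitrarily close to the equilibrium. Relaxed equilibria of GAN games with ReLU discriminators are known to exist [9], but we know of no counterpart of the convergence theorem for such networks.

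The smooth theory also treats $R_1$ and $R_2$ as interchangeable. In the experiments of [1], however, $R_1$ alone fails and the gradient on fake samples explodes. Huang et al. attribute this to training that starts far from equilibrium.

We prove local convergence without a Jacobian and find that the two penalties already differ locally. Behind a kink, the discriminator can have a slope that no real sample sees. This slope kicks the generator back and forth, and the kicks make the slope grow. $R_2$ damps exactly the slopes that the generator encounters. We show that, together with $R_1$, this suffices regardless of the order in which the linear regions are visited.

In summary, for compactly supported latents our theorem contains that of [1], extends it to leaky ReLU networks, and shows that the extension requires both penalties.

## 2 Crossing the Kinks: Convergence of RpGAN $+R_1+R_2$

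### 2.1 Regularized RpGAN

Let $x\sim p_{\mathcal D}$ and $z\sim p_z$ be independent, with $p_z$ compactly supported. Write $y=G_\theta(z)\sim p_\theta$ and $\Delta=D_\psi(y)-D_\psi(x)$. The generator minimizes $\mathbb E f(\Delta)$ and the discriminator maximizes $\mathbb Ef(\Delta)-R_1-R_2$, where
$$R_1=\tfrac{\gamma_1}{2}\mathbb E\|\nabla_xD_\psi(x)\|^2,\qquad R_2=\tfrac{\gamma_2}{2}\mathbb E\|\nabla_xD_\psi(y)\|^2,\qquad\gamma_1,\gamma_2\ge0.$$
Put $\omega=(\theta,\psi)$ and $K=\partial_x\nabla_\psi D_\psi$. Training is the iteration $\omega_{k+1}=\omega_k+\eta v(\omega_k)$, with
$$\begin{aligned}v_\theta&=-\mathbb E\big[f'(\Delta)\,\partial_\theta G_\theta(z)^\top\nabla_xD_\psi(y)\big],\\ v_\psi&=\mathbb E\big[f'(\Delta)\nabla_\psi\Delta-\gamma_1K(x)\nabla_xD_\psi(x)-\gamma_2K(y)\nabla_xD_\psi(y)\big].\end{aligned}\tag{1}$$

### 2.2 Piecewise Smooth Networks

A continuous map of a parameter and an input is *piecewise smooth* if the joint space has a finite Borel partition $\{\Omega_\ell\}$ such that, on each $\Omega_\ell$, the map equals a globally defined $C^2$ map, called its $\ell$-th *piece*. Piece $\ell$ is *selected* on $\Omega_\ell$ and *active* on the closure of $\Omega_\ell$. A *kink* is a point with several active pieces.

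Derivatives of networks always mean derivatives of the selected piece, as in Bolte and Pauwels' model of automatic differentiation [10]. For a leaky ReLU network, $\ell$ is the activation pattern and (1) is the expected update computed by backpropagation.

The generator may be any piecewise smooth map. The discriminator is of one of two types.

- **Smooth:** $D$ is $C^2$ in $(\psi,x)$.
- **Piecewise linear:** $\psi=(a,w)$ and $D_\psi(x)=a^\top\phi_w(x)$, where $\phi$ is piecewise smooth with pieces $\phi^\ell_w(x)=P_\ell(w)x+\beta_\ell(w)$.

Both the head $a$ and the hidden weights $w$ are trained, and $w$ may be absent. An output bias would cancel in (1). The unconditional R3GAN discriminator is of the second type.

### 2.3 Training Dynamics at Kinks

**Proposition I.** (Informal) *With ReLU discriminators, neither $R_1$ alone nor $R_2$ alone guarantees local convergence. With both, the rate need not be linear.*

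Appendix B proves this with explicit models.

**Proposition II.** (Informal) *RpGAN with $R_1+R_2$ is locally convergent for both types of discriminator, under nonsmooth versions of the assumptions of [1]. If the discriminator is smooth, or the data fully observe its pieces, then either penalty suffices and the rate is linear.*

This is our main theorem, stated and proved in Appendix C. It asks that kinks carrying positive probability stay in place as the hidden weights vary. Without that requirement no choice of penalties suffices.

**Proposition III.** (Informal) *For leaky ReLU discriminators with trainable biases, our regularity assumptions on $D$ hold for almost all hidden weights, whatever the data. Fully connected ones are almost always fully observed.*

Appendix D proves this. For such networks, the only condition left on the hidden weights is the one already present in [1]: $D$ must detect deviations of the generator to first order.

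**Discussion.** Thanh-Tung et al. [11] explain exploding discriminator gradients by the finiteness of the training set. The instability in Proposition I has a different cause. It occurs for the population loss, with data that have a density, and from arbitrarily small perturbations.

## 3 A Roadmap to the Proof

The proof has three steps.

First, the two players are coupled antisymmetrically up to a negligible error, provided that the coupling matrix is evaluated at the current point. This matrix need not have a limit at the equilibrium. The idea comes from semismoothness [12].

Second, we derive a descent inequality for the distance to the discriminators that are flat on a given set of pieces. A small cross term, as in hypocoercivity [13], passes the damping of $D$ on to $G$. The remaining pieces act as an external force.

Third, we sort the pieces by how far from flat they currently are, and use one distance for each rank. The force at each rank is paid for by the descent at higher ranks. A weighted sum therefore decreases in proportion to the length of each step. The closest result that we know is the finite length of arbitrary products of relaxed projections onto finitely many subspaces, due to Güntürk and Thao [14]. Here the subspaces move with $w$, their weights can be arbitrarily small, and they are coupled to an adversary.

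## 4 Discussion and Limitations

Like [1], we treat simultaneous population updates near a realizable equilibrium, and we do not cover minibatches or Adam. The detection assumption remains strong: for a piecewise linear discriminator, the means of the last-layer features must identify the generator distribution locally. Our constants depend on the number of pieces and are not meant as practical estimates.

The $R_1$ counterexample places kinks exactly at the edge of the data. By Proposition III, some such coincidence is necessary in fully connected networks with trainable biases. The example shows the symptom reported in [1], but we do not claim that it explains those experiments. The failure of $R_2$ alone is milder: in our example the generator converges, but the limit is not an equilibrium.

## 5 Conclusion

Local convergence of regularized RpGAN survives the passage from smooth to leaky ReLU networks. In the general nonsmooth setting, the linear rate must be replaced by finite length, and the guarantee needs $R_1$ and $R_2$ together.

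# Appendices

## A Local Convergence Without a Jacobian

Fix $\omega^*=(\theta^*,\psi^*)$, and let $x'$ be an independent copy of $x$. We use the functions and equilibrium sets of [1], with $g$ centered:
$$h(\psi)=\mathbb E\big[|D_\psi(x)-D_\psi(x')|^2+\|\nabla_xD_\psi(x)\|^2\big],\qquad g(\theta)=\mathbb E\big[\nabla_\psi D_{\psi^*}(y)-\nabla_\psi D_{\psi^*}(x)\big],$$
$$\mathcal M_G=\{\theta:p_\theta=p_{\mathcal D}\},\qquad\mathcal M_D=\{\psi:h(\psi)=0\},\qquad d(\theta)=\operatorname{dist}(\theta,\mathcal M_G).$$
A superscript $+$ denotes the value after one step. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\kappa=f'(0)$ and $f'(t)=\kappa-tq(t)$. For $f\in C^2$, the function $q$ is continuous and $q(0)=-f''(0)$.

**Definition A.1.** Training is *locally convergent* at $\omega^*$ if there are $\delta,\eta_0,C>0$ such that, for $0<\eta\le\eta_0$ and $\|\omega_0-\omega^*\|<\delta$,
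$$\sum_{k\ge0}\|\omega_{k+1}-\omega_k\|+\eta\sum_{k\ge0}\big(d(\theta_k)+h(\psi_k)\big)\le C\|\omega_0-\omega^*\|.\tag{2}$$

In this case $\omega^*$ is stable and $\omega_k$ has a limit $\omega_\infty$. Moreover $p_{\theta_\infty}=p_{\mathcal D}$, $h(\psi_k)\to0$, and $D_{\psi_\infty}$ is constant on the data. Since $h$ can be discontinuous, we measure it along the iterates.

**Lemma A.2.** *Suppose that nonnegative functions $W,\nu$ satisfy, near $\omega^*$ and for all small $\eta$,*
$$\|v\|+d+h\le C\nu,\qquad W\le C\|\omega-\omega^*\|,\qquad W^+\le W-c\eta\nu.$$
*Then training is locally convergent.*

*Proof.* Take a ball around $\omega^*$ on which the inequalities hold. If it contains $\omega_0,\dots,\omega_k$, telescoping gives $c\eta\sum_{j\le k}\nu(\omega_j)\le W(\omega_0)$. This bounds the partial sums in (2). For small $\delta$ it also places $\omega_{k+1}$ in the ball, and induction completes the proof. ∎

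## B EdgeRpGAN: One Penalty Is Not Enough

**Summary.** We show that our theorem cannot drop either penalty, cannot promise a linear rate in general, and cannot drop Assumption IV of Section C.1. In this appendix $f(t)=-\log(1+e^{-t})$, so $\kappa=\frac12$ and $0<q\le\frac14$. The equilibrium is always $\omega^*=0$.

**Definition B.1.** In *EdgeRpGAN*, $p_z=p_{\mathcal D}$ is the law of $\pm(1-V^2)$, with $V$ uniform on $[0,1]$ and an independent fair sign. The networks are
$$G_\theta(z)=z+\theta,\qquad D_{a,b}(x)=ax+b\chi(x),\qquad\chi(x)=(x-1)_++(-x-1)_+.$$

Here $\mathcal M_G=\{0\}$ and $h=(1+2\operatorname{Var}x)a^2$. For $|\theta|\le1$ we have $g(\theta)=(\theta,|\theta|^{3/2}/3)$. Thus our Assumptions I–IV hold, and so do Assumptions I–III as stated in [1]. All distributions have densities, so the derivative chosen at a kink plays no role.

**Lemma B.2.** *Fix $\gamma_1>0$ and $\gamma_2\ge0$. For every small enough $\eta$, EdgeRpGAN has an open set of initial points, with $0$ in its closure, on which the following hold.*

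1. *If $\gamma_2=0$, then $b_k\ge1$ for some $k$. Hence the equilibrium is unstable.*
2. *If $\gamma_2>0$, then $|\theta_k|=\Theta(k^{-2})$ as $k\to\infty$.*

*Proof.* Put $\tau=\eta b/8$ and $\tilde a=a-2\gamma_2\theta$. For a constant $L$ chosen below, consider the open set
$$\mathcal R=\{0<b<1,\ \ \tau^2/4<|\theta|<9\tau^2/4,\ \ |\tilde a|<L\tau^2\}.$$
On $\mathcal R$, write $\theta=st^2\tau^2$ with $s=\pm1$ and $\frac12<t<\frac32$. Then
$$\Pr(|y|>1)=t\tau/2,\quad 0\le\chi(y)\le|\theta|,\quad\mathbb E\chi(y)=(t\tau)^3/3,\quad D'(y)=a+sb\mathbf 1_{|y|>1}.$$
Both $a$ and $\Delta=a(y-x)+b\chi(y)$ are $O(\tau^2)$. Implied constants here depend only on $\gamma_1,\gamma_2,L$. Substituting in (1) gives
$$\theta^+=s\tau^2\big(t^2-2t+O(\eta)\big),\tag{3}$$
$$b^+-b=\eta\big(\tfrac16+O(\tau^2)\big)(t\tau)^3-\tfrac12\eta\gamma_2\big(b+O(\tau^2)\big)t\tau.\tag{4}$$
In particular $\tau^+/\tau=1+O(\eta^2)$.

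In the update of $\tilde a$, the terms $\gamma_2\mathbb ED'(y)$ cancel. With $\zeta=\gamma_1+\mathbb E[q(\Delta)(y-x)^2]\in[\gamma_1,\gamma_1+\frac94]$, we obtain
$$\tilde a^+=(1-\eta\zeta)\tilde a+\eta\Big(\tfrac\theta2-2\gamma_2\zeta\theta-b\,\mathbb E[q(\Delta)\chi(y)(y-x)]\Big)-2\eta\gamma_2\mathbb E[q(\Delta)\Delta D'(y)].$$
The large parenthesis is at most $L_0\tau^2$ in absolute value, where $L_0>0$ depends only on $\gamma_1,\gamma_2$. The last expectation is $O(\tau^3)$. Choose $L=2L_0/\gamma_1$. For small $\eta$,
$$|\tilde a^+|\le\big(L-\eta L_0+O(\eta^2)\big)\tau^2<L(\tau^+)^2.$$
Since $2t-t^2\in[\frac34,1]$, equation (3) preserves the bounds on $|\theta|$. So the trajectory stays in $\mathcal R$ as long as $b<1$.

If $\gamma_2=0$, then (4) gives $b^+-b\ge c\eta^4b^3$, and $b$ reaches $1$. If $\gamma_2>0$, it gives $b-b^+\asymp\eta^2b^2$. Then $1/b^+-1/b\asymp\eta^2$, so $b_k=\Theta(1/k)$ and $|\theta_k|\asymp\tau_k^2=\Theta(k^{-2})$. ∎

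**Lemma B.3.** *For $\gamma_1=0$ and every $\gamma_2>0$, there is a model satisfying Assumptions I–IV that is not locally convergent.*

*Proof.* Take $p_{\mathcal D}=\delta_0$ and $G_\theta=\gamma_2\theta$. Let $D(x)=ax$ for $x>0$ and $D(x)=bx$ for $x\le0$. Then $\mathcal M_G=\{0\}$ and $\|g\|=\gamma_2|\theta|$, and the assumptions hold.

Suppose that $\theta>0$ and $0\le a\le\theta$. With $\lambda=\gamma_2f'(\gamma_2a\theta)\in(0,\gamma_2/2]$, the update is
$$\theta^+=\theta-\eta\lambda a,\qquad a^+=a+\eta(\lambda\theta-\gamma_2a),\qquad b^+=b.$$
For $\eta\gamma_2\le1$ we have $\theta^+>0$, $a^+\ge0$, and
$$\theta^+-a^+=(1-\eta\lambda)(\theta-a)+\eta(\gamma_2-2\lambda)a\ge0.$$
So this region is invariant, and $h(\psi_k)=b_0^2$ for all $k$. This contradicts (2) when $b_0\neq0$.

Since $\theta_k$ is nonincreasing, the first update forces $a_k\to0$, and the second then forces $\theta_k\to0$. The limit $(0,0,b_0)$ is not an equilibrium, as $v_\theta=-\gamma_2b_0/2$ there. ∎

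**Lemma B.4.** *There is a model satisfying Assumptions I–III that is not locally convergent for any $\gamma_1,\gamma_2$.*

*Proof.* Take $p_{\mathcal D}=\delta_0$, $G_\theta=\theta$ and $D=a|x+w|$, with pieces $\pm a(x+w)$. Then $g=(|\theta|,0)$, and the matrices in Assumption III(i) are nonzero columns. Every point $(\theta,a,w)=(-2w,0,w)$ is stationary, and $p_\theta\ne p_{\mathcal D}$ there if $w\neq0$. ∎

## C Convergence for Piecewise Smooth Networks

**Summary.** Assumptions I–III adapt those of [1, 3]. Assumption IV is vacuous for smooth networks. The proof does not use the earlier theorems.

### C.1 Assumptions

Let $X=\operatorname{supp}p_{\mathcal D}$.

**Assumption I.** *We have $p_{\theta^*}=p_{\mathcal D}$. In the smooth case $D_{\psi^*}$ is constant near $X$. In the piecewise linear case $\psi^*=(0,w^*)$.*

Thus $X$ is compact. The zero head is forced by Assumption I of [1] unless a nontrivial combination of the features is constant near $X$.

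**Assumption II.** *$f$ is $C^2$, $f'(0)\ne0$ and $f''(0)<0$.*

In the piecewise linear case, call a piece *relevant* if it is active at $(w^*,x)$ for some $x\in X$. Let $\mathcal I$ be the set of ordered pairs of relevant pieces. For $i=(\ell,\ell')\in\mathcal I$, define the matrix $A_i(w)$ by
$$A_i(w)a=\big(P_\ell(w)^\top a,\ P_{\ell'}(w)^\top a,\ (\beta_\ell(w)-\beta_{\ell'}(w))^\top a\big).$$
This vector vanishes exactly when the two pieces of $D$ are the same constant function. For $S\subseteq\mathcal I$, let $A_S$ stack the matrices $A_i$ with $i\in S$.

**Assumption III.**

(i) *In the smooth case, $\mathcal M_D$ is a $C^1$ manifold near $\psi^*$, and $\partial_t^2h(\psi^*)\ne0$ for every direction $t$ not tangent to it. In the piecewise linear case, each $A_S(w)$ with $S\neq\emptyset$ has constant rank near $w^*$.*

(ii) *There is $\mu>0$ such that $\|g(\theta)\|\ge\mu\,d(\theta)$ near $\theta^*$.*

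The rank condition is automatic if $w$ is absent. We do not require $\mathcal M_G$ to be a manifold.

**Assumption IV.**

(i) *For $p_z$-almost every $z$, each piece active at $(\theta^*,z)$ satisfies $G^\ell_\theta(z)=G_\theta(z)$ for all $\theta\in\mathcal M_G$ near $\theta^*$.*

(ii) *In the piecewise linear case, for $p_{\mathcal D}$-almost every $x$, each piece active at $(w^*,x)$ satisfies $\phi_w^\ell(x)=\phi_w(x)$ for all $w$ near $w^*$.*

The neighborhoods may depend on $z$ and $x$. Both parts hold if kinks have probability zero at $\omega^*$. Kinks of any probability are allowed in (i) if $\theta^*$ is isolated in $\mathcal M_G$, and in (ii) if they belong to frozen layers.

Finally, let $X^\circ$ be the relatively open set of $x\in X$ at which only one piece is active for $w=w^*$. For smooth $D$, put $X^\circ=X$. A piecewise linear $D$ is *fully observed* if $A_{\mathcal I}(w^*)a=0$ whenever $a^\top\phi_{w^*}$ is constant with zero gradient on $X^\circ$.

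### C.2 Convergence

**Theorem.** *Let Assumptions I–IV hold.*

**(a)** *If $\gamma_1>0$ and $\gamma_2>0$, then training is locally convergent at $\omega^*$ in the sense of (2).*

**(b)** *If $D$ is smooth or fully observed, then $\gamma_1+\gamma_2>0$ suffices. In this case $\omega_\infty\in\mathcal M_G\times\mathcal M_D$ and*
$$\|\omega_k-\omega_\infty\|\le C(1-c\eta)^k\|\omega_0-\omega^*\|.$$

Below, $O(\cdot)$ and $o(\cdot)$ refer to the limit $\omega\to\omega^*$. They are uniform in the samples, in $\eta\in(0,1]$, and in all choices made.

The set $\mathcal M_G$ is closed. Choose a point $\bar\theta\in\mathcal M_G$ nearest to $\theta$, and put $\xi=\theta-\bar\theta$ and $\bar y=G_{\bar\theta}(z)$. Then $\|\xi\|=d$ and $\bar y\sim p_{\mathcal D}$. Define
$$r=\big(\Delta,\nabla_xD_\psi(x),\nabla_xD_\psi(y)\big),\qquad J=\partial_\psi r,\qquad\Gamma=\operatorname{diag}\big(q(\Delta),\gamma_1I,\gamma_2I\big),$$
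$$\hat g=\mathbb E\nabla_\psi\Delta,\qquad B=\mathbb E[K(y)\,\partial_\theta G_\theta(z)],\qquad\nu=d+\mathbb E\|r\|.$$
We have $J=O(1)$. Assumption I gives $r=o(1)$, so $q(\Delta)\ge c$. Equation (1) becomes
$$v_\psi=\kappa\hat g-\mathbb E[J^\top\Gamma r].\tag{5}$$

In the piecewise linear case, compactness shows that only relevant pieces are selected at $x$, $y$ and $\bar y$ when $\omega$ is near $\omega^*$. Let $\iota\in\mathcal I$ be the random pair selected at $(y,x)$. Put $p_i=\Pr(\iota=i)$ and $\rho_i=\|A_i(w)a\|$. Since the samples are bounded,
$$\|r\|\asymp\rho_\iota.\tag{6}$$
Let $\Pi$ be the projection onto the head coordinates in this case, and the identity in the smooth case.

**Lemma C.2.1.** *The function $g$ is Lipschitz near $\theta^*$, and*
$$\Pi\hat g=g+o(d),\qquad B\xi=g+o(d).$$

*Proof.* Suppose that a continuous function on a segment agrees at each point with one of finitely many $L$-Lipschitz functions. Then it is $L$-Lipschitz. Indeed, by continuity, the functions used sufficiently near a point agree at that point, so the pointwise Lipschitz constant is everywhere at most $L$. It follows that piecewise smooth maps are locally Lipschitz. Hence $y-\bar y=O(d)$. Also $g$ is Lipschitz, since $\nabla_\psi D_{\psi^*}$ is either $C^1$ or equal to $(\phi_{w^*},0)$.

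Let $Z_\delta$ be the set of $z$ such that every piece with $\operatorname{dist}((\theta^*,z),\Omega_\ell)<\delta$ satisfies the identity in IV(i) for all parameters of $\mathcal M_G$ within $\delta$ of $\theta^*$. Define $X_\delta$ from IV(ii) in the same way. These sets are closed, and their probabilities increase to $1$ as $\delta\downarrow0$. Take $\delta=\|\omega-\omega^*\|^{1/2}$.

If $z\in Z_\delta$, the piece selected at $(\theta,z)$ also takes the value $\bar y$ at $(\bar\theta,z)$. So $y-\bar y=\partial_\theta G_\theta(z)\xi+O(d^2)$. For other $z$ the error is $O(d)$. Therefore
$$\mathbb E\|y-\bar y-\partial_\theta G_\theta(z)\xi\|=o(d).\tag{7}$$

We may replace $x$ by $\bar y$ in the definitions of $g$ and $\hat g$. For smooth $D$, both integrands then equal $K(y)(y-\bar y)+o(d)$, and (7) finishes the proof.

For piecewise linear $D$, consider the event $\bar y\in X_\delta$. It has probability $1-o(1)$, because $\bar y\sim p_{\mathcal D}$. On this event, for every $w'$ on the segment $[w^*,w]$,
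$$\phi_{w'}(y)-\phi_{w'}(\bar y)=P_\ell(w')(y-\bar y),\tag{8}$$
where $\ell$ is the piece selected at $(w',y)$. Off the event, the left side is still $O(d)$.

Taking $w'=w$ and using (7) gives $\Pi\hat g=\Pi B\xi+o(d)$. On the event, the first paragraph shows that the left side of (8) is $O(d)$-Lipschitz in $w'$. Comparing $w'=w$ with $w'=w^*$ gives $\Pi\hat g=g+o(d)$. Finally, $(I-\Pi)B=O(\|a\|)=o(1)$. ∎

Derivatives with respect to hidden weights jump at kinks. The next lemma shows that the rank condition controls these jumps.

**Lemma C.2.2.** *We have $v_\theta=O(\mathbb E\|r\|)$ and $\|v\|+d+h=O(\nu)$.*

*Proof.* The first bound follows from (1). The triangle inequality through $D_\psi(y)$ gives $h=O(\mathbb E\|r\|^2)$. By (5) and Lemma C.2.1, it remains to bound the $w$-components of $\hat g$ in the piecewise linear case.

Fix $z$, and let $i=(\ell,\ell')$ be the pair selected at $(y,\bar y)$. By constant rank, the orthogonal projector $T(w)$ onto $\ker A_i(w)$ is $C^1$, and $\bar a=T(w)a$ satisfies $a-\bar a=O(\rho_i)$. For every $w'$ near $w$,
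$$(T(w')\bar a)^\top\big(\phi^\ell_{w'}(y)-\phi^{\ell'}_{w'}(\bar y)\big)=0.$$
Differentiate at $w'=w$. Since $\phi^\ell_w(y)-\phi_w^{\ell'}(\bar y)=\phi_w(y)-\phi_w(\bar y)=O(d)$, we obtain
$$\bar a^\top\partial_w\big(\phi_w^\ell(y)-\phi_w^{\ell'}(\bar y)\big)=O(d).$$
Hence $\nabla_wD_\psi(y)-\nabla_wD_\psi(\bar y)=O(d+\rho_i)$. As in (6),
$$\rho_i=O\big(\|\nabla_xD_\psi(y)\|+\|\nabla_xD_\psi(\bar y)\|+d\big).$$
The expectation of the right side is $O(\nu)$, because $\bar y\sim p_{\mathcal D}$. ∎

We next compare $\psi$ with a manifold $\mathcal M$ on an event $H$.

- In the smooth case, $\mathcal M=\mathcal M_D$ and $H$ is the sure event.
- In the piecewise linear case, we choose $S\subseteq\mathcal I$ and take $\mathcal M=\{(a,w):A_S(w)a=0\}$ and $H=\{\iota\in S\}$. For $S=\emptyset$, $\mathcal M$ is the whole space.

By III(i), $\mathcal M$ is a $C^1$ manifold near $\psi^*$. Let $N$ be its normal space at $\psi^*$, with orthogonal projector $\Pi_N$. Writing $\mathcal M$ as a graph over its tangent space gives a $C^1$ map $u=u(\psi)\in N$ with
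$$\psi-u\in\mathcal M,\qquad u(\psi^*)=0,\qquad\partial_\psi u(\psi^*)=\Pi_N.$$
In the piecewise linear case $N=(\ker A_S(w^*))^\perp\times\{0\}$, and $A_S(w)$ is uniformly injective on the first factor. Hence
$$\|u\|\asymp\max_{i\in S}\rho_i,\tag{9}$$
where an empty maximum is $0$. In both cases $N$ lies in the range of $\Pi$. Put
$$e=\sqrt{d^2+\|u\|^2},\quad\mathcal E=\mathbb E[\mathbf 1_Hr^\top\Gamma r],\quad m=\mathbb E[\mathbf 1_H\|r\|],\quad F=\mathbb E[\mathbf 1_{H^c}(\|r\|+e)].$$
Here $\mathcal E$ is the damping from the chosen pieces, and $F$ is the force from the others.

**Lemma C.2.3.** *On $H$ we have $r=Ju+o(e)$. Moreover, $(I-\Pi_N)g=O(F)+o(d)$.*

*Proof.* In the piecewise linear case, $r-Ju$ is the residual computed from the same pieces at $\psi-u$. It vanishes on $H$.

In the smooth case, $r-Ju$ differs from the residual at $\psi-u$ by $o(\|u\|)$. The function $D_{\psi-u}$ is constant with zero gradient on $X$. By Assumption I, its Hessian in $x$ is $o(1)$ near $X$. Since $x,\bar y\in X$ and $y-\bar y=O(d)$, its residual is $o(d)$.

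For the second claim, let $t\in N^\perp$ be a unit vector. On $H$ we have $t^\top K(y)=o(1)$. In the smooth case this follows by differentiating the identity $\nabla_xD_\psi|_X=0$ along $\mathcal M_D$ at $\psi^*$, and using continuity. In the piecewise linear case, $t^\top K(y)=t_a^\top P_\ell(w)+O(\|a\|)$, where $t_a$ is the head part of $t$, and $t_a^\top P_\ell(w^*)=0$ on $H$.

Thus $t^\top B\xi=o(d)+O(d\Pr(H^c))$. Now use $d\Pr(H^c)\le F$ and Lemma C.2.1. ∎

Since $g=O(d)$, there is $\epsilon_0>0$ such that, for $0\le\epsilon\le\epsilon_0$,
$$U=\big(d^2+\|u\|^2-2\epsilon\kappa\,u^\top g\big)^{1/2}\in[e/2,\,2e].$$

**Lemma C.2.4.** *Uniformly in $\epsilon\in[0,\epsilon_0]$,*
$$U^+\le U-\eta\,\frac{\mathcal E+\epsilon\kappa^2\mu^2d^2-C\epsilon em}{U}+C\eta F+\eta\big(o(1)+C\eta\big)\nu,\tag{10}$$
*where the fraction is read as $0$ if $e=0$.*

*Proof.* Lemma C.2.3 gives $r=O(e)$ on $H$. So $\nu\le Ce+F$, and the fraction is $O(e)$. If $e\le\eta F$, then $U^+\le2e+C\eta\nu\le C\eta F$, and (10) holds once the constant in front of $\eta F$ is large enough. Assume from now on that $\eta F<e$.

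*The squared distances.* We have $d^+\le\|\xi+\eta v_\theta\|$ and $u^+=u+\eta\Pi_Nv_\psi+o(\eta\nu)$. Hence
$$(e^+)^2-e^2\le2\eta(\xi^\top v_\theta+u^\top v_\psi)+o(\eta e\nu)+C\eta^2\nu^2.\tag{11}$$
By Lemma C.2.3, $\mathbb E\|r-Ju\|\le CF+o(e)$. The last block of $Ju$ is $K(y)^\top u$, and $f'(\Delta)=\kappa+o(1)$. Using $d\le\min(e,\nu)$, we get
$$\xi^\top v_\theta=-\kappa u^\top B\xi+O(eF)+o(e\nu).$$
Splitting the expectation in (5) over $H$ and $H^c$ gives
$$u^\top v_\psi=\kappa u^\top\hat g-\mathcal E+O(eF)+o(e\nu).$$
The two leading terms cancel up to $o(ed)$ by Lemma C.2.1. Therefore
$$\xi^\top v_\theta+u^\top v_\psi\le-\mathcal E+CeF+o(e\nu).\tag{12}$$

*The cross term.* Equation (5) and Lemmas C.2.1 and C.2.2 give
$$u^+-u=\eta\big(\kappa\Pi_Ng+O(m+F)+o(\nu)\big),\qquad g^+-g=O(\eta\,\mathbb E\|r\|).$$
Assumption III(ii), the bound $g=O(d)$ and Lemma C.2.3 give
$$\|\Pi_Ng\|^2=\|g\|^2-g^\top(I-\Pi_N)g\ge\mu^2d^2-CdF-o(d^2).$$
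Since $\mathbb E\|r\|\le m+F$, it follows that
$$\kappa\big((u^+)^\top g^+-u^\top g\big)\ge\eta\big(\kappa^2\mu^2d^2-Ce(m+F)-o(e\nu)\big)-C\eta^2\nu^2.\tag{13}$$

*Conclusion.* From $\nu\le Ce+F$ and $\eta F<e$ we get $\eta^2\nu^2\le C\eta e(\eta\nu+F)$. Combine this with (11)–(13), and apply the inequality $U^+\le U+((U^+)^2-U^2)/(2U)$. ∎

A single choice of $S$ is not enough in general. A piece in $S$ may receive almost no mass, and then it provides almost no damping. We therefore let $S$ depend on the current point.

**Lemma C.2.5.** *Let $D$ be piecewise linear and $\gamma_1,\gamma_2>0$. There is a function $W$ with $0\le W\le C\|\omega-\omega^*\|$ such that $W^+\le W-c\eta\nu$ near $\omega^*$, for all small $\eta$.*

*Proof.* We mark the dependence on $S$ and $\epsilon$ by indices. Let $n=|\mathcal I|$ and $\sigma_S=\max(d,\max_{i\in S}\rho_i)$. By (9), there is $\Lambda\ge1$, independent of $S$ and $\epsilon$, with
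$$\Lambda^{-1}\sigma_S\le U_S^\epsilon\le\Lambda\sigma_S.$$
For a constant $\epsilon>0$ fixed below, define
$$W_0=\min_{S\subseteq\mathcal I}\Lambda^{-2|S|}U_S^{\epsilon},\qquad W_j=\min_{|S|\ge j}\Lambda^{-2|S|}U_S^{0}\quad(1\le j\le n).$$

Fix $\omega$. Number the pairs so that $\rho_1\le\dots\le\rho_n$, and set $\rho_0=0$. Put
$$t_0=d,\qquad t_i=p_i\rho_i\mathbf 1_{\rho_i>d}\quad(1\le i\le n).$$
By (6), $\nu\asymp\sum_{i=0}^nt_i$. No constant below depends on the numbering.

*The minimizing set.* Fix $j$, and let $S$ attain the minimum in $W_j$, with $|S|$ as large as possible. For $i\notin S$ we then have $U_{S\cup\{i\}}>\Lambda^2U_S$, and hence $\sigma_{S\cup\{i\}}>\sigma_S$. This means that
$$\rho_i>\sigma_S\qquad\text{for all }i\notin S.\tag{14}$$
Consequently $S=\{1,\dots,s\}$ for some $s\ge j$. Comparison with the competitor $\{1,\dots,j\}$ gives
$$U_S\le C\max(d,\rho_j).\tag{15}$$

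*The force.* By (14), each $i\notin S$ satisfies $\rho_i>d$ and $e_S\le C\rho_i$. So (6) gives
$$F_S\le C\sum_{i>j}t_i.$$

*The damping.* Both penalties are present, so $\Gamma\succeq cI$. This gives
$$\mathcal E_S\ge c\sum_{i\in S}p_i\rho_i^2,\qquad m_S\le C\sqrt{\mathcal E_S}.$$
If $j\ge1$, then $j\in S$ and there is no cross term. By (15), the fraction in (10) is at least $ct_j$.

If $j=0$, then (15) gives $e_S\le Cd$. Therefore $C\epsilon e_Sm_S\le\mathcal E_S+C'\epsilon^2d^2$, with $C'$ independent of $\epsilon$. Fix $\epsilon\in(0,\epsilon_0]$ with $C'\epsilon\le\kappa^2\mu^2/2$. The fraction in (10) is then at least $cd=ct_0$.

*Summation.* The set $S$ is still a competitor at $\omega^+$. So (10) gives constants $c_1,C_1>0$ such that, for $0\le j\le n$,
$$W_j^+\le W_j-c_1\eta t_j+C_1\eta\sum_{i>j}t_i+\eta\big(o(1)+C\eta\big)\nu.$$
Define positive weights recursively by $c_1\lambda_j=1+C_1\sum_{l<j}\lambda_l$, and let $W=\sum_j\lambda_jW_j$. Then
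$$W^+\le W-\eta\sum_{j=0}^nt_j+\eta\big(o(1)+C\eta\big)\nu.$$
Since $\sum_jt_j\asymp\nu$, the last term is absorbed when the neighborhood and $\eta$ are small. The upper bound on $W$ follows from $U_S\le2e_S$. ∎

**Proof of the theorem.** For piecewise linear $D$, part (a) follows from Lemmas A.2, C.2.2 and C.2.5. For smooth $D$ it is contained in part (b), which we now prove.

Take $\mathcal M=\mathcal M_D$ in the smooth case and $S=\mathcal I$ in the piecewise linear case. Then $H$ is the sure event, $F=0$ and $\nu=O(e)$. Also $\mathcal M\subseteq\mathcal M_D$ near $\psi^*$.

Let $H^\circ$ be the event that $x$ and $G_{\theta^*}(z)$ both lie in $X^\circ$. For each sample in $H^\circ$, the matrix $J^\top\Gamma J$ is continuous in $\omega$ at $\omega^*$. By dominated convergence, $\mathbb E[\mathbf 1_{H^\circ}J^\top\Gamma J]$ tends to a matrix $Q\succeq0$.

Suppose that $t\in N$ and $t^\top Qt=0$. Since $q(0)>0$ and $\gamma_1+\gamma_2>0$, the function $t^\top\nabla_\psi D_{\psi^*}$ is constant with zero gradient almost everywhere on $X^\circ$. By continuity this holds everywhere on $X^\circ$. In the smooth case it follows that $\partial_t^2h(\psi^*)=0$. In the fully observed case it follows that $A_{\mathcal I}(w^*)t_a=0$. Either way $t$ is tangent to $\mathcal M$, so $t=0$.

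Thus $Q$ is positive definite on $N$, and Lemma C.2.3 yields
$$\mathcal E\ge c\|u\|^2-o(e^2),\qquad m\le C\|u\|+o(e).$$
By Young's inequality, the numerator in (10) is at least
$$\tfrac c2\|u\|^2+\epsilon\kappa^2\mu^2d^2-C\epsilon^2e^2-o(e^2).$$
Fix a small $\epsilon>0$, and then shrink the neighborhood and $\eta_0$. Inequality (10) becomes $U^+\le(1-c\eta)U$.

Lemma A.2 now applies with $W=U$. Since $\|v\|\le CU$, summing the geometric series gives the stated rate. Finally, $e\to0$ places the limit in $\mathcal M_G\times\mathcal M$. ∎

**Remark.** If kinks have probability zero at $\omega^*$, dominated convergence gives $B\to\partial_\theta g(\theta^*)$. Suppose, as in [1], that $\mathcal M_G$ is a $C^1$ manifold and that this derivative is injective on its normal space. The vector $\xi$ is normal to $\mathcal M_G$ at $\bar\theta$, so $\|B\xi\|\ge cd$. Lemma C.2.1, which does not use III(ii), then implies III(ii). In particular, for smooth networks and compactly supported $p_z$, part (b) contains the theorem of [1].

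## D Leaky ReLU Discriminators Meet the Assumptions

**Summary.** We verify III(i) and IV(ii) for standard architectures, with no regularity condition on the data.

A *leaky ReLU network* has finitely many units arranged in layers. Unit $j$ outputs $\max(\pi_j,\alpha\pi_j)$, where $0\le\alpha<1$. Each pre-activation $\pi_j$, and the feature vector $\phi$, is affine in the input and in the outputs of earlier layers, with coefficients polynomial in $w$. This covers convolutions, residual connections and bilinear resampling. Pieces are indexed by sign patterns, with a fixed sign assigned to $\pi_j=0$.

A *trainable bias* is a coordinate of $w$ that is added to one or more pre-activations in one layer and occurs nowhere else. A unit is *frozen* if its pre-activation, as a function of $x$, does not depend on $w$.

**Lemma D.1.** *Fix a compactly supported $p_{\mathcal D}$. The following hold for Lebesgue-almost every $w^*$.*

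1. *If every unit is frozen or has a trainable bias, then III(i) and IV(ii) hold.*
2. *If every unit has a trainable bias and $\phi_{w^*}(x)$ has nonsingular covariance, then $D$ is fully observed.*
3. *If every unit has its own unshared trainable bias, then $D$ is fully observed.*

*Proof.* 1. Letting $S$ range over all sets of pairs of patterns gives finitely many polynomial matrices $A_S(w)$. Each has locally constant rank outside a proper algebraic set. This proves III(i).

Consider a unit with a trainable bias. For fixed $x$ and fixed other parameters, its pre-activation vanishes at exactly one value of that bias. By Fubini's theorem, for almost every $w^*$, only frozen units have zero pre-activation at $p_{\mathcal D}$-almost every $x$. At such an $x$, for $w$ near $w^*$, every pre-activation keeps its strict sign or stays zero. An active pattern agrees with all the strict signs. By induction over the layers it computes the true outputs, which proves IV(ii).

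2\. The same argument now gives $p_{\mathcal D}(X^\circ)=1$. If $a^\top\phi_{w^*}$ is constant on $X^\circ$, it has zero variance, and so $a=0$.

3\. For a pattern $\ell=(s_j)_j$ with $s_j=\pm1$, let $\pi_j^\ell(w,x)$ be the pre-activations obtained by fixing all slopes according to $\ell$. Define the margin
$$M_\ell(w)=\max_{x\in X}\min_js_j\pi_j^\ell(w,x).$$
The vector $(\pi_j^\ell)_j$ is affine in the biases, with a unit triangular matrix that does not depend on $x$. So, for fixed other weights, there is a direction in bias space along which every $s_j\pi_j^\ell$ grows at unit rate. The margin then also grows at unit rate, and $\{M_\ell=0\}$ is a null set.

A relevant pattern has $M_\ell(w^*)\ge0$. For almost every $w^*$, each relevant pattern therefore has positive margin, and so it is the only active pattern at some point of $X$. If $a^\top\phi_{w^*}$ is constant with zero gradient on $X^\circ$, every relevant affine piece must equal that same constant. This says that $A_{\mathcal I}(w^*)a=0$. ∎
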